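# Tight Exponential Hardness of Linear Reinforcement Learning with Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the optimal value functions of an MDP are linear in $d$ features, and we may study its transitions and features for as long as we like before seeing any reward. Can we then learn a good policy quickly? The lower bound $\exp(\tilde\Omega(\min(d,H)^{1/4}))$ of Kane, Liu, Lovett, Mahajan, Szepesvári and Weisz, where $H$ is the horizon, does not address this question. Their reduction writes a formula into the transitions, and the formula can be solved in advance.

We show that with unlimited preprocessing the complexity is $\exp(\tilde\Theta(\sqrt{\min(d,H)}))$, assuming the non-uniform Exponential Time Hypothesis. The lower bound uses one deterministic two-action environment of each size, and the formula enters only through the rewards. The construction removes the hidden assignment from the value function along every trajectory, and it needs no PCP. The matching upper bound is unconditional. It shows that the Bellman constraints of any environment can be compiled into $\exp(\tilde O(\sqrt d))$ linear programs of that size. In particular, no lower bound of the form $\exp(\Omega(d))$ with polynomial horizon survives preprocessing.

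## 1 Introduction

Linear function approximation is a basic way to handle large state spaces in reinforcement learning (RL). One of its weakest forms asks only that the optimal value functions $Q^*$ and $V^*$ be linear in known features. Polynomially many samples then suffice if the number of actions is constant [WAJ+21, WSG22], or if the features of the whole state space can be processed in advance [DKL+21]. If transitions and rewards are both deterministic, polynomial time suffices too [WV17].

Noise in the rewards changes this. Kane, Liu, Lovett and Mahajan [KLLM22] ruled out polynomial time unless NP = RP. Kane et al. [KLL+23] then proved a lower bound of $\exp(\tilde\Omega(\min(d,H)^{1/4}))$ under the randomized Exponential Time Hypothesis (rETH). They also proved a bound of $\exp(\tilde\Omega(\sqrt H))$ for quasi-polynomial $d$, and gave algorithms with running time $\exp(\tilde O(\min(d,\sqrt H)))$. They asked whether the bounds $\exp(\sqrt H)$ and $\exp(d)$ are necessary when $d$ and $H$ are polynomially related.

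In both reductions the hard step is to satisfy a formula that is visible in the transitions. This step does not involve the rewards, so it can be done once per environment. Yet one environment often serves many tasks, and RL theory often treats objects such as optimal designs or core states as precomputed [LSW20, SS20]. This raises the question of how much of the difficulty remains once the environment is fully understood. We answer it up to logarithmic factors in the exponent.

## 2 Our Contributions

### 2.1 Preliminaries

**Markov Decision Process (MDP).** We use the model of [KLL+23], but separate the rewards from the other components. An *environment* consists of:

- a finite layered state space with a start state $s_0$ and an end state $\bot$;
- $k$ actions and a deterministic transition function $P$, under which every trajectory reaches $\bot$ within $H$ steps;
- features $\psi(s),\psi(s,a)\in\mathbb R^d$, where $d\ge2$ and $\psi(\bot)=0$.

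A *reward function* $R$ assigns a distribution on $[0,1]$ to each state-action pair. Let $V^\pi$ be the expected total reward of a policy $\pi$, and let $V^*,Q^*$ be the optimal value functions. We call $R$ *realizable* if some $\theta^*$ satisfies
$$V^*(s)=\langle\theta^*,\psi(s)\rangle,\qquad Q^*(s,a)=\langle\theta^*,\psi(s,a)\rangle\qquad\text{for all }s,a.$$
States and features have $\mathrm{poly}(d,H)$ bits. Features and $\theta^*$ have Euclidean norm at most $d$. Any larger polynomial bound gives the same results.

**Computational Problems.** A policy, output as a sequence of actions, is *good* if $V^\pi(s_0)>V^*(s_0)-1/8$.

> **Complexity problem** Linear-$k$-RL with preprocessing
>
> *Advice:* a string that may depend arbitrarily on the environment, but not on the rewards.
>
> *Oracle:* $P$, $\psi$, and samples from a realizable reward function, at any state and action.
>
> *Goal:* output a good policy with probability at least $9/10$.

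The *cost* of an algorithm is its running time plus the length of its advice. Computing the advice is free. With empty advice this is the problem studied in [KLL+23].

### 2.2 Tight bounds for Linear-$k$-RL with preprocessing

A lower bound against advice needs an assumption against advice. We use the standard one, which also underlies fine-grained hardness of lattice problems with preprocessing [ABGS21].

**Definition 2.1 (Non-uniform ETH).** There are constants $c_0,\Delta>0$ such that no randomized algorithm with advice depending only on $v$ decides 3-SAT with $v$ variables and $\Delta v$ clauses, with error $1/3$, at cost $O(2^{c_0v})$.

**Theorem 2.2 (Lower bound).** *Under non-uniform ETH there is a constant $c>0$ such that Linear-2-RL with preprocessing cannot be solved at either of the costs*
$$2^{c\sqrt d/\log^3 d}\,\mathrm{poly}(d,H)\qquad\text{and}\qquad 2^{c\sqrt H/\log^{3/2}H}\,\mathrm{poly}(d,H).$$

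Duplicating an action extends this to every $k\ge2$. Neither square root can be improved.

**Theorem 2.3 (Upper bounds).** *For every constant $k$, Linear-$k$-RL with preprocessing can be solved at cost $\exp(O(\sqrt d\log^3(dH)))$, using $\mathrm{poly}(d,H)$ reward samples. It can also be solved at cost $\exp(O(\sqrt H\log d))$.*

The first bound in Theorem 2.3 is new. The second is due to Ruosong Wang, as reported in [KLL+23, Appendix B].

The theorems bear on both questions of [KLL+23]. Our reduction is uniform, so for algorithms without advice Theorem 2.2 needs only rETH. Its instances have $d=\tilde O(H)$, which answers their horizon question affirmatively. Theorem 2.3 answers their dimension question negatively when preprocessing is allowed. It makes no claim about that question without preprocessing.

The reduction can compute every mean reward up to an exponentially small error. The lower bound therefore holds even if the learner is handed a program for these approximate means. In our instances $V^*(s_0)$ is an absolute constant $C>1$. The problem definition in [KLL+23] allows this, although their own instances have $V^*\le1$. Shortening our payout stage to one step gives $V^*\le 1$, and the same bound for accuracy $1/(8C)$.

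**Related Work.** The closest results are [KLLM22, KLL+23], and we know of no stronger published time lower bound for this problem. From [KLLM22] we take three ideas: forcing a flip in a violated clause, splitting that choice into two binary steps, and simulating terminal rewards approximately. Geometric decay of information comes from [WAS21], and the division into rounds from [WSG22, KLL+23]. Later work proves hardness under partial $q^\pi$-realizability [KT25] and gives efficient algorithms under stronger assumptions [KZW26, MRO26]. Hardness with preprocessing was studied for decoding by Bruck and Naor [BN90].

Our algorithm builds on approximate linear programming [SS85, dFV03] and on the tensorization in TensorPlan [WAJ+21]. Shariff and Szepesvári [SS20] obtain a small program by assuming a small set of core states, which we do not assume. Our analysis uses a discrete form of Eldan's stochastic localization [Eld13], compared with a Gaussian as in [EL14] and confined to subspaces as in [LM15]. Related trade-offs at $\sqrt d$ appear in Lovett's bound for the log-rank problem [Lov16] and in [BKS17].

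**Remainder of this paper.** Section 3 explains the ideas, and Section 4 proves the lower bound. Appendix A supplies a standard reduction from 3-SAT to inversion. Appendix B proves Theorem 2.3.

## 3 Proof Overview

We fix a function $F$ that is hard to invert. The environment contains a formula whose satisfying assignments are encoded computations of $F$. The reward function selects one of them, $z^*$. The reduction knows the *public* coordinates of $z^*$, which encode the output, and it wants the others.

Each state carries a low-degree polynomial in $z$, called its *balance*. Each action subtracts another polynomial, called its *fee*, and the final reward is the balance at $z^*$. Suppose that at every state both fees are nonnegative at $z^*$ and one of them is zero. Then the balance is the optimal value, and the optimal value is linear in the monomials of $z^*$.

**Erasing the Assignment.** The earlier reductions can stop as soon as the agent shows a satisfying assignment. We cannot, because the agent can evaluate $F$ on any input it likes. We instead make the final balance of *every* trajectory almost a function of the public coordinates alone.

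Let $w$ be a satisfying assignment. If $w$ differs from $z^*$ anywhere, then its public part is far from that of $z^*$. Write $D$ for the normalized distance to $w$, and $D_Y$ for the contribution of the public coordinates. For a suitable constant $K$, the polynomial $\mathbf 1[z_j\ne w_j](KD_Y-1)$ is then a legal fee for confirming that $z^*_j=w_j$. Together with some evidently nonnegative terms, these fees average to $KD_Y-D$. Charging them turns a penalty on $D$ into a penalty on $D_Y$.

**Flips against Confirmations.** The agent may refuse to confirm, or may never reach a satisfying assignment. In both cases it has to flip variables. In a long walk on the cube, about half of the flips move away from $z^*$, whatever $z^*$ is. Flip fees can therefore cancel a known fraction of the balance as well. A round ends after many flips or many confirmations. Either outcome shrinks the dependence on the hidden coordinates by a constant factor.

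**Why the Square Root.** In any environment, declaring an action optimal confines $\theta^*$ to a hyperplane. If a plausible guess about $\theta^*$ removes many more than $\sqrt d$ dimensions, an algorithm can afford to branch on it. We show that once no such guess is left, the relevant Bellman inequalities have a net of size $\exp(\tilde O(\sqrt d))$. The advice stores these nets.

## 4 Lower Bound Construction

We prove the following general reduction. Circuits have fan-in two, and their size includes inputs and outputs. An input $x$ is *isolated* if it is the only preimage of $F(x)$.

**Proposition 4.1.** *Let $F$ be computed by a circuit of size $n$, and let $1\le h\le n$. There is a two-action environment with $d=\Theta(n^2)$ and $H=\Theta(nh)$, and a realizable reward function $R_x$ for each isolated $x$, with the following property.*

*Every RL algorithm with running time $T$ yields an inversion algorithm with running time $T\,\mathrm{poly}(n)$ and the same advice. If the RL algorithm finds a good policy for $R_x$ with probability $p$, then the inversion algorithm recovers $x$ from $F(x)$ with probability at least $p-T(3/4)^h$.*

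The guarantee holds for each $x$ separately. Taking $F$ to be an injective one-way function therefore also gives hardness on average over the rewards.

### 4.1 From circuits to 2-action MDPs

**Lemma 4.2.** *There is an absolute integer $K\ge1$ such that one can construct, in polynomial time, a 3-CNF formula $\Gamma$ with $N=\Theta(n)$ variables and $O(N)$ clauses, and a set $Y\subseteq[N]$, with these properties.*

1. *$\Gamma$ has one satisfying assignment $z(x)$ for each input $x$, and no others. The string $z(x)$ contains $x$.*
2. *The restriction $z(x)_Y$ is computable from $F(x)$ in polynomial time.*
3. *If $x\ne x'$, then $z(x)$ and $z(x')$ differ in at least $N/K$ coordinates.*
4. *If $F(x)\ne F(x')$, then they differ in at least $N/K$ coordinates of $Y$.*

*Proof.* Spielman [Spi96] gives codes $\{0,1\}^n\to\{0,1\}^{O(n)}$ of distance $\Omega(n)$, with polynomial-time constructible encoding circuits of size $O(n)$. Attach one encoder to the input of $F$ and one to its output, padding both with zeros. Introduce a variable for every input and gate, and enforce each gate by $O(1)$ clauses. Let $Y$ be the outputs of the second encoder. ∎

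For $w\in\{0,1\}^N$, define the following affine functions of $z\in\{0,1\}^N$:
$$e^w_j=\mathbf 1[z_j\ne w_j],\qquad D^w=\frac1N\sum_{j=1}^N e_j^w,\qquad D^w_Y=\frac1N\sum_{j\in Y}e_j^w .$$
Set
$$\ell=12N,\qquad B=8(K+1)(12K+1),\qquad C=4(K+3),\qquad \delta_i=(3/4)^{i-1}.$$

**State Action Transition.** A state is the sequence of actions taken so far. Its balance $f_s:\{0,1\}^N\to\mathbb R$ is the constant $C$ minus all fees charged so far. Balances and fees are functions of a formal variable $z$, so they do not depend on $x$.

There are $h$ rounds. At the start of round $i$, the balance is split as $b_i+J_i$, where $b_i$ depends only on $z_Y$. Initially $b_1=C$ and $J_1=0$. Write $\delta=\delta_i$. The round has two stages.

*Stage I.* The agent chooses bits $u_1,\dots,u_N$ in order. Let $J^{(j)}(z)=J_i(u_1,\dots,u_j,z_{j+1},\dots,z_N)$. The fee for choosing $u_j$ is
$$J^{(j-1)}-J^{(j)}+\frac\delta N\mathbf 1[z_j\ne u_j].\tag{1}$$
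Put $A=1-D^u$. The fees telescope, so the balance after this stage is $b_i+J_i(u)-\delta+\delta A$.

*Stage II.* The agent holds an assignment $w$, initially $u$. Flipping coordinate $j$ of $w$ always has total fee $\frac\delta\ell A(1-e_j^w)$, where $w$ is the assignment before the flip. The available actions depend on $w$.

- **$w$ violates $\Gamma$.** Let $j_1,j_2,j_3$ be the variables of the first violated clause, possibly with repetition, and put $m_a=1-e^w_{j_a}$. The agent either flips $j_1$ for the fee $\frac\delta\ell Am_1$, or passes for the fee $\frac\delta\ell Am_2m_3$. After passing, it must flip $j_2$ for the fee $\frac\delta\ell Am_2(1-m_3)$, or $j_3$ for the fee $\frac\delta\ell Am_3(1-m_2)$.

- **$w$ satisfies $\Gamma$.** Let $j-1$ be the number of confirmations made in this round, modulo $N$. The agent either flips $j$ or *confirms* $j$. A confirmation leaves $w$ unchanged and has fee $\frac{\delta}{2B}c_j^w$, where
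$$c_j^w=\frac1N\,e_j^w\,\kappa_j^w,\qquad \kappa_j^w=\sigma_j+KD_Y^w+K\,\mathbf 1[j\in Y]\,(1-D^w).\tag{2}$$
Here $\sigma_j=1$ if $w_j\ne u_j$, and $\sigma_j=-1$ otherwise.

The round ends as soon as it contains $\ell$ flips or $BN$ confirmations.

**The Split for the Next Round.** Divide the confirmations into consecutive *sweeps* of $N$, the last of which may be incomplete. A sweep is *clean* if it is complete and all its confirmations are made at the same assignment. Otherwise it is *spoiled*.

Suppose the round has $t$ flips and ends at $\bar w$. A flip changes the Hamming distance to $z$ by $2(1-e_j^w)-1$. Hence the flip fees sum to
$$\frac{\delta}{2\ell}\,A\,\bigl(t+N(D^{\bar w}-D^u)\bigr).\tag{3}$$
Since $\frac1N\sum_j\sigma_je_j^w=A-A(w)$, a clean sweep at $w$ satisfies
$$\sum_jc_j^w=A-A(w)+KD^wD_Y^w+KD^w_Y(1-D^w)=A-A(w)+KD_Y^w.\tag{4}$$
Let the clean sweeps occur at $w^1,\dots,w^q$. Let $G_1,\dots,G_{q'}$ be the sums of the functions $c_j^w$ over the individual spoiled sweeps. By (3) and (4), the balance at the end of the round is $b_{i+1}+J_{i+1}$, where we define
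$$b_{i+1}=b_i+J_i(u)-\delta+\frac\delta{2B}\sum_{a=1}^q\bigl(A(w^a)-KD_Y^{w^a}\bigr),$$
$$J_{i+1}=\delta\left[\Bigl(1-\frac t{2\ell}-\frac q{2B}\Bigr)A-\frac N{2\ell}A\,(D^{\bar w}-D^u)-\frac1{2B}\sum_{a=1}^{q'}G_a\right].\tag{5}$$
The function $b_{i+1}$ depends only on $z_Y$, and $J_{i+1}$ has degree at most two.

**Rewards.** Let $x$ be isolated, and put $z^*=z(x)$. All rewards during the $h$ rounds are zero. The rounds are followed by $C$ payout steps without fees. In each of them, both actions give the reward $\mathrm{Ber}(f(z^*)/C)$, where $f$ is the final balance. This defines $R_x$. Lemma 4.6 shows that the parameter lies in $[0,1]$.

We may take $H=h(N+2\ell+BN)+C=\Theta(nh)$. There are $2^{O(H)}$ states.

### 4.2 Linear Value Function

For a function $g$ on the cube, let $\mathrm{Lip}(g)$ be $N$ times the largest change in $g$ caused by changing one bit. Any two values of $g$ differ by at most $\mathrm{Lip}(g)$.

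Formula (2) gives $\kappa_j^w=\sigma_j+KD_Y^w$ for $j\notin Y$, and $\kappa_j^w=\sigma_j+K(1-(D^w-D^w_Y))$ for $j\in Y$. Therefore
$$|\kappa_j^w|\le K+1,\qquad \mathrm{Lip}(\kappa_j^w)\le K.\tag{6}$$

We first show that the hidden part of the balance decays, however the agent plays.

**Claim 4.3.** *On every trajectory, $\mathrm{Lip}(J_i)\le\delta_i$ for $1\le i\le h+1$.*

*Proof.* The case $i=1$ is trivial. For the other cases we bound the terms of (5).

A complete spoiled sweep involves two distinct satisfying assignments. By Lemma 4.2(3), at least $N/K$ flips occur between its first and last confirmations. At most one sweep is incomplete, so
$$q'\le K\ell/N+1=12K+1.\tag{7}$$

The coefficient of $A$ in (5) is nonnegative, since $t\le\ell$ and $q\le B$. When the round ends, either $t=\ell$ or $q=B-q'$. The coefficient is therefore at most $\frac12+\frac{q'}{2B}$. Also $\mathrm{Lip}(A)=1$.

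Since $|A|\le1$, $|D^{\bar w}-D^u|\le1$ and $\mathrm{Lip}(D^{\bar w}-D^u)\le2$, we have $\mathrm{Lip}(A(D^{\bar w}-D^u))\le3$.

Each index $j$ occurs at most once in a sweep. By (6), changing $z_j$ changes the term with index $j$ by at most $(K+1)/N$, and every other term by at most $K/N^2$. Hence $\mathrm{Lip}(G_a)\le2K+1$. Altogether,
$$\frac{\mathrm{Lip}(J_{i+1})}{\delta_i}\le\frac12+\frac{q'}{2B}+\frac3{24}+\frac{(2K+1)q'}{2B}=\frac58+\frac{(K+1)q'}B\le\frac34.\qquad∎$$

**Claim 4.4.** *On every trajectory and at every $z$, the absolute values of the fees sum to at most $C$.*

*Proof.* In round $i$, Stage I contributes at most $2\delta_i$, by (1) and Claim 4.3. Flips and passes contribute at most $\delta_i$. Confirmations contribute at most $(K+1)\delta_i/2$, by (6). The total is at most $(K+3)\delta_i$, and $\sum_i\delta_i\le4$. ∎

Because $x$ is isolated, Lemma 4.2(4) gives
$$K\,D_Y^w(z^*)\ge1\qquad\text{for every satisfying assignment }w\ne z^*.\tag{8}$$

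**Claim 4.5.** *At every state, both fees are nonnegative at $z^*$, and at least one of them is zero at $z^*$.*

*Proof.* In Stage I, the fee (1) vanishes if $u_j=z_j^*$. Otherwise it is nonnegative by Claim 4.3.

The fees for flipping and passing are nonnegative everywhere. If $w$ violates a clause, then $z^*$ differs from $w$ on a variable of that clause. So $m_1$ or $m_2m_3$ vanishes at $z^*$. After a pass, one of $m_2(1-m_3)$ and $m_3(1-m_2)$ vanishes.

Finally, let $w$ satisfy $\Gamma$. If $w_j=z_j^*$, confirming is free. If $w_j\ne z_j^*$, flipping is free, and (8) gives $\kappa_j^w(z^*)\ge\sigma_j+1\ge0$. ∎

**Lemma 4.6.** *The reward function $R_x$ is well defined, and $V^*(s)=f_s(z^*)$ at every state up to the first payout state. Moreover, $R_x$ is realizable by features of dimension $\Theta(n^2)$ that do not depend on $x$ and are computable in time $\mathrm{poly}(n)$.*

*Proof.* Claims 4.4 and 4.5 give $0\le f_s(z^*)\le C$. The expected return of a trajectory is its final balance at $z^*$. By Claim 4.5, no action increases this quantity, and some action always preserves it. Hence $V^*(s)=f_s(z^*)$.

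Expand functions on the cube in the characters $(-1)^{\sum_{j\in S}z_j}$. A fee involves only sets $S$ of size at most two, and sets $\{j,j_2,j_3\}$ in which $j_2,j_3$ are the last two variables of a clause. There are $d=\Theta(N^2)$ such sets. Let $\theta^*$ list their characters at $z^*$, and let $\hat f_s$ be the coefficient vector of $f_s$.

Before the payout, put $\psi(s)=\hat f_s$ and $\psi(s,a)=\psi(P(s,a))$. With $j$ payout steps left, put $\psi(s)=\psi(s,a)=(j/C)\hat f_s$. These features represent $V^*$ and $Q^*$.

We have $\|\theta^*\|=\sqrt d$. Parseval's identity and Claim 4.4 give $\|\psi\|\le2C$, and we pad with zero features if $d<2C$. All coefficients are rationals with $\mathrm{poly}(n)$ bits, and they are computed by replaying the action sequence. ∎

### 4.3 RL algorithm to SAT algorithm

**Proposition 4.7.** *Every good policy for $R_x$ holds the assignment $z^*$ at some point of Stage II of the first round.*

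*Proof.* Suppose a policy does not. We bound from below its fees at $z^*$ in round 1, where $\delta=1$ and $J_1=0$. Let $\alpha=A(z^*)\in[0,1]$. Stage I costs $1-\alpha$.

If the round ends with $\ell$ flips, then by (3) they cost at least $\alpha(\ell-N)/(2\ell)=11\alpha/24$.

Otherwise, (7) shows that at least $15B/16$ sweeps are clean. By (4) and (8), each costs at least $\alpha/(2B)$. Together they cost at least $15\alpha/32\ge 11\alpha/24$.

All other fees are nonnegative. The policy therefore loses at least $1-\alpha+11\alpha/24\ge11/24$, and it is not good. ∎

*Proof of Proposition 4.1.* The environment and the rewards were constructed above. Given $F(x)$, compute $z^*_Y$, and extend it by zeros to a point $\tilde z$ of the cube.

Run the RL algorithm with its advice. Answer transition and feature queries exactly. Answer reward queries at payout states with $\mathrm{Ber}(f(\tilde z)/C)$, clipping the parameter to $[0,1]$, and all other reward queries with zero.

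Every final balance has the form $f=b_{h+1}+J_{h+1}$, and $b_{h+1}(\tilde z)=b_{h+1}(z^*)$. Claim 4.3 gives
$$|f(\tilde z)-f(z^*)|\le(3/4)^h.$$
We can therefore couple the simulated run with a run on $R_x$ so that they differ with probability at most $T(3/4)^h$.

Replay the output policy. For each satisfying assignment $z(x')$ that it visits, test whether $F(x')=F(x)$. If the policy is good, this finds $x$ by Proposition 4.7. ∎

It remains to choose $F$. The next statement is proved in Appendix A.

**Proposition 4.8.** *For every $v$ there is a function $F_v$, with a polynomial-time constructible circuit of size between $v$ and $O(v\log^3v)$, that has the following property. Given an algorithm that recovers each isolated input of $F_v$ with probability at least $4/5$, one can decide 3-SAT with $v$ variables and $\Delta v$ clauses, with error $1/3$, using $O(v^2)$ calls to it and polynomial extra time.*

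*Proof of Theorem 2.2.* Apply Proposition 4.1 to $F_v$ with $h=v$. Both $d$ and $H$ are $\Omega(v^2)$, while $d=O(v^2\log^6v)$ and $H=O(v^2\log^3v)$. Either cost in the theorem is thus at most $T=2^{O(cv)}\mathrm{poly}(v)$.

For small $c$ and large $v$ we have $T(3/4)^v\le1/10$. Isolated inputs are then recovered with probability at least $4/5$. The environment depends only on $v$, and hence so does the advice. Proposition 4.8 decides 3-SAT at cost $2^{O(cv)}\mathrm{poly}(v)$, which contradicts Definition 2.1 for small enough $c$. ∎

## Appendix A. Hardness of Inverting One Fixed Function

*Proof of Proposition 4.8.* By padding, assume that $v$ is a power of two. Encode a formula $\varphi$ as a list of $O(v)$ literals. For weights $a\in[2v]^v$ and an assignment $w\in\{0,1\}^v$, put
$$F_v(\varphi,a,w)=\Bigl(\varphi,\ a,\ \sum_ia_iw_i,\ \varphi(w)\Bigr).$$

The sum takes $O(v\log v)$ gates. To evaluate $\varphi(w)$, form one record of $O(\log v)$ bits for each variable and each literal occurrence. Sort the records by variable index, with each variable before its occurrences. One scan then copies the values to the occurrences. Sort back to the original order and evaluate the clauses. Batcher's sorting network [Bat68] has $O(v\log^2v)$ comparators, so the circuit has size $O(v\log^3v)$.

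The isolation lemma [MVV87] states that, for uniform $a\in[2v]^v$, a nonempty subset of $\{0,1\}^v$ has a unique member of minimum weight with probability at least $1/2$. Suppose this happens for the satisfying assignments of $\varphi$, and let $W$ be the minimum weight. Then $(\varphi,a,W,1)$ has exactly one preimage.

Draw $a$, and run the inversion algorithm on $(\varphi,a,W,1)$ for every $0\le W\le2v^2$, stopping each run at its time bound. Accept only if some run returns a satisfying assignment. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $2/5$, and three repetitions raise this above $2/3$. ∎

## Appendix B. Upper Bounds

Constants in this appendix may depend on $k$. For a vector $g$ we write $g(\theta)=\langle g,\theta\rangle$. The Bellman equation says that the vectors $g_a=\psi(s)-\psi(s,a)$ satisfy $\min_ag_a(\theta^*)=0$. The main step is to compress an arbitrary system of such constraints.

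**Proposition B.1.** *Let $0<\varepsilon\le1/4$ and $L=\ln(d/\varepsilon)$. Let $X$ be a finite nonempty subset of the unit ball of $\mathbb R^d$. Let $\mathcal G$ be a finite family of tuples $(g_1,\dots,g_k)$ of vectors in the unit ball, each satisfying $\min_ag_a(\theta)=0$ for all $\theta\in X$.*

*Then $X$ is a union of $\exp(O(\sqrt dL))(1+\ln|X|)$ sets $X_i$, contained in polytopes $\Pi_i$, such that:*

1. *$\Pi_i$ is given by $\exp(O(\sqrt dL^3))$ inequalities with $O(L)$-bit coefficients;*
2. *for every $\theta\in X_i$ and every tuple in $\mathcal G$, some index $a$ satisfies $g_a(\theta)\le\varepsilon$ and $\min_{x\in\Pi_i}g_a(x)\ge-\varepsilon$.*

Set
$$r=\sqrt d,\qquad\tau=\Bigl(\frac{\varepsilon}{20d}\Bigr)^{2k},\qquad\lambda=\frac{\tau^2}d.$$
For a distribution $\nu$ on $X$, let $m(\nu)$ be its mean, and put
$$\Sigma(\nu)=\mathrm{Cov}(\nu)+\lambda I,\qquad\Phi(\nu)=\ln\det\Sigma(\nu).$$
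Let $\mathrm{drop}(\nu'|\nu)$ be the number of eigenvalues of $\Sigma(\nu)^{-1/2}\Sigma(\nu')\Sigma(\nu)^{-1/2}$ below $1/2$.

Let $\mu_0$ be uniform on $X$, and let $\mu$ minimize $\Phi(\nu)+r\,\mathrm{KL}(\nu\|\mu_0)$. Since $d\ln\lambda\le\Phi\le d\ln2$,
$$\mathrm{KL}(\mu\|\mu_0)\le\sqrt d\,\ln(2/\lambda)=O(\sqrt dL).\tag{9}$$
By the choice of $\mu$, one unit of further information can shrink the covariance in only $O(r)$ directions.

**Lemma B.2.** *Let $p=\mu(E)>0$ and $\rho=\mu(\cdot\mid E)$. Let $\rho'$ be a random distribution with $\mathbb E\rho'=\rho$. Then*
$$\mathrm{drop}(\rho|\mu)+\mathbb E\,\mathrm{drop}(\rho'|\rho)\le6r\bigl(\ln(e/p)+\mathbb E\,\mathrm{KL}(\rho'\|\rho)\bigr).$$

*Proof.* If $\mathbb E\nu'=\nu$, the law of total variance gives $\mathbb E\Sigma(\nu')\preceq\Sigma(\nu)$. The eigenvalues $x_j$ in the definition of $\mathrm{drop}(\nu'|\nu)$ therefore satisfy $\mathbb E\sum_jx_j\le d$. Hence
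$$\Phi(\nu)-\mathbb E\Phi(\nu')\ge\mathbb E\sum_j(x_j-1-\ln x_j)\ge\tfrac16\,\mathbb E\,\mathrm{drop}(\nu'|\nu).\tag{10}$$
The last step holds because each summand is nonnegative, and exceeds $\ln2-\frac12>\frac16$ when $x_j<\frac12$.

Let $\mu'$ equal $\rho'$ with probability $p$, and $\mu(\cdot\mid X\setminus E)$ otherwise. Apply (10) first to the split of $\mu$ by $E$, and then to $\rho'$. This gives
$$\Phi(\mu)-\mathbb E\Phi(\mu')\ge\tfrac p6\bigl(\mathrm{drop}(\rho|\mu)+\mathbb E\,\mathrm{drop}(\rho'|\rho)\bigr).$$
Since $\mathbb E\mu'=\mu$, we have $\mathbb E\,\mathrm{KL}(\mu'\|\mu_0)=\mathrm{KL}(\mu\|\mu_0)+\mathbb E\,\mathrm{KL}(\mu'\|\mu)$. Minimality of $\mu$ now gives
$$\Phi(\mu)-\mathbb E\Phi(\mu')\le r\,\mathbb E\,\mathrm{KL}(\mu'\|\mu)\le rp\bigl(\ln(e/p)+\mathbb E\,\mathrm{KL}(\rho'\|\rho)\bigr),$$
where we used $(1-p)\ln\frac1{1-p}\le p$. ∎

We next deduce that there are few essentially different nonnegative linear functions.

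**Lemma B.3.** *Let $\eta\in(0,1)$ be a constant. Let $\rho=\mu(\cdot\mid E)$, and suppose $\Lambda:=\ln(e/\mu(E))=O(L)$. Then the set*
$$\mathcal K=\{u:\ u\ge0\text{ on }X,\ \ \mathbb E_\rho u=1,\ \ \|u\|\le1/\tau\}$$
*can be partitioned into $\exp(O(rL^2))$ classes of diameter at most $\eta$ in $L^1(\rho)$.*

*Proof.* Put $S=\Sigma(\rho)$ and $\|u\|_S=\|S^{1/2}u\|$. Differences of elements of $\mathcal K$ have mean zero, so $\|\cdot\|_S$ dominates the $L^1(\rho)$ distance on $\mathcal K$. We bound the Gaussian width of $\mathcal K$ by writing a random walk, up to a small remainder, as a sum of a few shifts of the mean of $\rho$.

*The walk.* Let $q=\lceil\log_2d\rceil$ and $T=1/(24r)$. We evolve distributions $\rho^1,\dots,\rho^q$, all initially $\rho$, for $n$ steps, where $n$ is large.

At each step, let $G^i$ be the span of the eigenvectors of $S^{-1/2}\Sigma(\rho^i)S^{-1/2}$ with eigenvalue at least $1/2$. Put $U^0=\mathbb R^d$. For $i=1,\dots,q$, let $V^i=U^{i-1}\cap G^i$, and let $U^i$ be the orthogonal complement of $V^i$ in $U^{i-1}$. Then $\mathbb R^d$ is the orthogonal sum of $V^1,\dots,V^q,U^q$, and
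$$\dim U^i\le\mathrm{drop}(\rho^i|\rho).\tag{11}$$

Draw $\xi$ uniformly from $\{\pm\sqrt{T/n}\}^d$. Let $\xi^i$ be its projection onto $V^i$, and put $w^i=\Sigma(\rho^i)^{-1}S^{1/2}\xi^i$. Update
$$\rho^i(\theta)\leftarrow\rho^i(\theta)\bigl(1+\langle w^i,\theta-m(\rho^i)\rangle\bigr).$$
Since $\Sigma(\rho^i)\succeq\lambda I$, the result is a distribution when $n$ is large. Each $\rho^i$ is a martingale. Its mean moves by
$$\mathrm{Cov}(\rho^i)w^i=S^{1/2}\xi^i-\lambda w^i.\tag{12}$$

*The remainder has low dimension.* The KL divergence of one update is at most its $\chi^2$ divergence. That in turn is at most
$$(w^i)^\top\Sigma(\rho^i)w^i\le2\|\xi^i\|^2,$$
where the inequality uses $\xi^i\in G^i$.

Let $d_i$ be the maximum of $\mathbb E\dim U^i$ over all steps. Since $V^i\subseteq U^{i-1}$,
$$\mathbb E\sum_{\text{steps}}(w^i)^\top\Sigma(\rho^i)w^i\le2Td_{i-1}.\tag{13}$$
Expected KL divergences add along a martingale, so $\mathbb E\,\mathrm{KL}(\rho^i\|\rho)\le2Td_{i-1}$ at all times. By (11) and Lemma B.2,
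$$d_i\le6r\Lambda+d_{i-1}/2.$$
Consequently $d_q\le12r\Lambda+1\le13r\Lambda$.

*Gaussian width.* Let $W$ be the sum of all the vectors $\xi$. Let $\zeta$ be the sum of their projections onto the respective spaces $U^q$, and let $\beta^i=\lambda\sum_{\text{steps}}w^i$. By (12), the final distributions satisfy
$$S^{1/2}W=\sum_{i=1}^q\bigl(m(\rho^i)-m(\rho)+\beta^i\bigr)+S^{1/2}\zeta.$$
Martingale increments are orthogonal. Hence $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le Td_q\le\Lambda$. Likewise, (13) gives $\mathbb E\|\beta^i\|^2\le2\lambda Td\le\tau^2$.

Every $u\in\mathcal K$ satisfies $\langle u,m(\rho^i)-m(\rho)\rangle\ge-1$, because it is nonnegative on $X$. It also satisfies $|\langle u,\beta^i\rangle|\le\|\beta^i\|/\tau$. Let $\mathcal K'\subseteq\mathcal K$ have diameter at most $D$ in $\|\cdot\|_S$. Centering the $\zeta$ term at a fixed element of $\mathcal K'$, we obtain
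$$\mathbb E\sup_{u\in\mathcal K'}\langle S^{1/2}u,-W\rangle\le2q+D\sqrt\Lambda.$$
As $n\to\infty$, $W$ converges in law to $N(0,TI)$, with constant second moment. The supremum is a Lipschitz function of $W$, so the same bound holds for the Gaussian limit.

*Covering.* Sudakov's inequality [LT91] states that $M$ points $y_j$ at pairwise distance at least $\delta$ satisfy $\mathbb E\max_j\langle y_j,Z\rangle=\Omega(\delta\sqrt{\ln M})$ for $Z\sim N(0,I)$. Apply it to a maximal $D/4$-separated subset of $S^{1/2}\mathcal K'$. It follows that $\mathcal K'$ splits into $\exp(O(r(q^2/D^2+\Lambda)))$ sets of diameter at most $D/2$.

Start with $D=3/\tau$, and halve $O(L)$ times until $D\le\eta$. The number of classes is $\exp(O(r(q^2/\eta^2+\Lambda L)))=\exp(O(rL^2))$. ∎

Lemma B.3 gives only constant accuracy. We amplify it using the fact that, at every point of $X$, some member of each tuple vanishes. Put
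$$t=\lceil2\log_2(1/\tau)\rceil,\qquad p_0=\tau k^{-t}.$$
Call $E\subseteq X$ *heavy* if $\mu(E)\ge p_0$. Note that $\ln(e/p_0)=O(L)$. A heavy set $E$ *captures* $g_a$ if $\mathbb E_\mu[g_a\mid E]\le\tau$.

**Lemma B.4.** *There is a family $\mathcal H$ of $\exp(O(rL^3))$ heavy sets with the following property. For a tuple $g\in\mathcal G$, let $\mathrm{cap}(g)$ be the set of indices $a$ such that some member of $\mathcal H$ captures $g_a$. Then*
$$\mathbb E_\mu\prod_{a\in\mathrm{cap}(g)}g_a\le2\tau.$$

*Proof.* Let $\eta=(2k)^{-k}$, and write $I_a(E)=\mathbb E_\mu[g_a\mathbf 1_E]$. Fix a heavy set $E$, and consider the tuples none of whose members it captures. For such a tuple, each vector $g_a/\mathbb E_\mu[g_a\mid E]$ lies in the set $\mathcal K$ of Lemma B.3. Call the list of their $k$ classes the *type* of the tuple. There are $\exp(O(rL^2))$ types.

For each type that occurs, choose a representative tuple $\tilde g$. Split $E$ into $E_1,\dots,E_k$ according to the first index $a$ with $\tilde g_a(\theta)=0$. Since $\tilde g_a$ vanishes on $E_a$, every tuple of this type satisfies
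$$I_a(E_a)\le\eta\,I_a(E).\tag{14}$$
Let $\mathcal H$ consist of all heavy sets obtainable from $X$ by at most $t$ successive splits. It has the required size.

Now fix a tuple $g$. Starting from $X$, split recursively, always using the type of $g$ on the current set. Stop at a set that is not heavy, or that captures a member of $g$.

The product $\prod_aI_a$ is initially at most one. By (14), it shrinks by a factor $\eta$ at every level. At depth $t$, some $I_a$ is therefore at most $(2k)^{-t}\le\tau p_0$. Hence the recursion stops by depth $t$.

There are at most $k^t$ leaves, so those that are not heavy have total measure at most $\tau$. On a heavy leaf, the product in the statement is at most a captured member $g_a$, since all factors lie in $[0,1]$. Its conditional mean there is at most $\tau$. ∎

*Proof of Proposition B.1.* It suffices to find one set $X'$ with $\mu_0(X')\ge\exp(-O(\sqrt dL))$, together with its polytope. We can then remove $X'$ and repeat. Write $\Sigma=\Sigma(\mu)$ and $m=m(\mu)$.

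*A net for the captured vectors.* Let $E\in\mathcal H$ capture $g_a$, and put $\rho=\mu(\cdot\mid E)$. Since $0\le g_a\le1$ on $X$,
$$g_a^\top\Sigma(\rho)g_a\le\tau+\lambda\le2\tau.$$
So the component of $\Sigma^{1/2}g_a$ in the eigenspaces of $\Sigma^{-1/2}\Sigma(\rho)\Sigma^{-1/2}$ with eigenvalue at least $1/2$ has norm at most $2\sqrt\tau$. The other component has norm at most $\sqrt2$. By Lemma B.2 with $\rho'=\rho$, it lies in a space of dimension $O(rL)$ that depends only on $E$.

Among the vectors captured by $E$, take a $\sqrt\tau$-net for the pair consisting of this second component and the number $g_a(m)$. It has size $\exp(O(rL^2))$. Let $\mathcal N$ be the union of these nets over $E\in\mathcal H$. Then $|\mathcal N|=\exp(O(rL^3))$, and every captured $g_a$ has some $u\in\mathcal N$ with
$$\|\Sigma^{1/2}(g_a-u)\|\le5\sqrt\tau,\qquad|g_a(m)-u(m)|\le\sqrt\tau.\tag{15}$$

*The polytope.* Consider the constraints
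$$x\in[-1,1]^d,\qquad\|\Sigma^{-1/2}(x-m)\|_\infty\le2\sqrt d,\qquad u(x)\ge0\quad(u\in\mathcal N).\tag{16}$$
Their coefficients are at most $e^{O(L)}$ in absolute value. Keep the first group, and round the other two to $O(L)$ bits with a small slack. This gives a polytope $\Pi$ that contains all solutions of (16), and whose points violate each constraint by at most $\sqrt\tau$.

For $x\in\Pi$ we then have $\|\Sigma^{-1/2}(x-m)\|\le3d$. By (15), every captured vector satisfies
$$g_a(x)\ge-2\sqrt\tau-15d\sqrt\tau\ge-\varepsilon.\tag{17}$$

*The set $X'$.* Put $\bar\theta=(1,\theta)^{\otimes k}$ and $M=\mathbb E_\mu\bar\theta\bar\theta^\top$, and let $M^+$ be the pseudoinverse of $M$. Let $X'$ consist of the points in the support of $\mu$ with
$$\|\Sigma^{-1/2}(\theta-m)\|^2\le4d,\qquad\bar\theta^\top M^+\bar\theta\le4(d+1)^k.$$
These points satisfy (16), so $X'\subseteq\Pi$.

The two quantities have means at most $d$ and $(d+1)^k$. Markov's inequality therefore gives $\mu(X')\ge1/2$. By data processing,
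$$\mathrm{KL}(\mu\|\mu_0)\ge\tfrac12\ln\frac1{\mu_0(X')}-\ln2.$$
Together with (9), this gives the required bound on $\mu_0(X')$.

Finally, fix a tuple $g$ and a point $\theta\in X'$. The product $\prod_{a\in\mathrm{cap}(g)}g_a(\theta)$ is a linear function of $\bar\theta$, and it takes values in $[0,1]$ on $X$. By Lemma B.4 its second moment is at most $2\tau$. The Cauchy–Schwarz inequality gives
$$\Bigl(\prod_{a\in\mathrm{cap}(g)}g_a(\theta)\Bigr)^2\le8(d+1)^k\tau\le\varepsilon^{2k}.$$
So some captured member has $g_a(\theta)\le\varepsilon$, and this member also satisfies (17). ∎

Both algorithms use *barycentric spanners* [AK08]. Every finite set of vectors in $\mathbb R^d$ contains a basis of its span in which all its members have coefficients in $[-1,1]$. A basis of maximum volume has this property, by Cramer's rule.

*Proof of Theorem 2.3, dimension bound.* Put $\gamma=1/(200dH^2)$, and define
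$$g_{s,a}=\psi(s)-\psi(s,a),\qquad\chi_{s,a}=\psi(s,a)-\psi(P(s,a)).$$
Both vectors have norm at most $2d$. The mean reward at $(s,a)$ is $\chi_{s,a}(\theta^*)$. Moreover, $\theta^*$ belongs to
$$\Theta=\{\theta:\ \|\theta\|\le d,\ \ \min_ag_{s,a}(\theta)=0\text{ for all }s\ne\bot\},$$
and this set depends only on the environment.

*Advice.* Take a $\gamma/(2d)$-net $\Theta_0\subseteq\Theta$ of size $(dH)^{O(d)}$. Apply Proposition B.1 to $X=\Theta_0/d$ and the tuples $(g_{s,a}/(2d))_a$, with $\varepsilon=\gamma/(2d^2)$. Scale the resulting polytopes by $d$.

One of them, $\Pi^*$, contains a point $\theta_0$ within $\gamma/(2d)$ of $\theta^*$, and every state $s$ has an action $a(s)$ with
$$g_{s,a(s)}(\theta^*)\le2\gamma,\qquad g_{s,a(s)}(x)\ge-\gamma\quad\text{for all }x\in\Pi^*.\tag{18}$$
The advice lists all the polytopes. It also lists at most $d$ state-action pairs whose vectors $\chi_j$ form a barycentric spanner of $\{\chi_{s,a}\}$.

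*Algorithm.* Estimate the mean rewards of the listed pairs by numbers $\hat r_j$. With $\mathrm{poly}(d,H)$ samples, all errors are at most $\gamma$ with probability $9/10$. Assume this event. For each polytope $\Pi$, define
$$\hat\Pi=\{x\in\Pi:\ |\chi_j(x)-\hat r_j|\le2\gamma\text{ for all }j\},\qquad\hat Q(s,a)=\min_{x\in\hat\Pi}\langle\psi(s,a),x\rangle.$$
If $\hat\Pi$ is nonempty, compute the trajectory that is greedy for $\hat Q$, by solving at most $kH$ linear programs.

By the spanner property, any point of any $\hat\Pi$ predicts all mean rewards to within $3d\gamma$. Use one such point to score the candidate trajectories, and output the best.

*Correctness.* Consider $\Pi^*$. We have $\theta_0\in\hat\Pi^*$, so $\hat Q\le Q^*+\gamma$.

For the other direction, start from $(s_1,a_1)=(s,a)$ and then follow the actions in (18). Telescoping gives
$$\psi(s,a)=\sum_{j\ge1}\chi_{s_j,a_j}+\sum_{j\ge2}g_{s_j,a_j}.$$
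For $x\in\hat\Pi^*$ it follows that
$$\langle\psi(s,a),x-\theta^*\rangle\ge-H(3d\gamma+3\gamma).$$
Thus $|\hat Q-Q^*|\le6dH\gamma$ everywhere, and the greedy trajectory loses at most $12dH\gamma$ per step. Selecting among the candidates loses at most another $6dH\gamma$. The total loss is at most $18dH^2\gamma<1/8$.

Since $L=O(\log(dH))$, the advice length and the running time are both $\exp(O(\sqrt d\log^3(dH)))$. ∎

*Proof of Theorem 2.3, horizon bound.* We include Wang's argument, which is short when advice is available. Let $b=\lceil\sqrt H\rceil$. For every $b$-th layer, store states whose features form a barycentric spanner of that layer.

To estimate $Q^*(s,a)$, enumerate the at most $k^b$ continuations up to the next stored layer or $\bot$. Estimate each reward on them to within $\gamma$. Evaluate each endpoint by expanding its features in the spanner and using the estimated values of the stored states. Then take the maximum.

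Process the stored layers from last to first. An error $e$ on one stored layer becomes at most $de+b\gamma$ on the previous one. All errors are therefore at most $d^{O(b)}\gamma$, and a suitable $\gamma=d^{-O(b)}$ makes them smaller than $1/(16H)$. The greedy trajectory is then good. Making all reward estimates accurate with probability $9/10$ takes total time $\exp(O(\sqrt H\log d))$. ∎
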